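# Sharp Growth Rates of Lagrange Multipliers for Robust Best Approximations near the Loss of Strict Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how large the Lagrange multipliers of a robust best approximation can become as the uncertainty approaches a level at which strict feasibility is lost. We consider approximation from a closed convex set $C$ in a Hilbert space under $m$ linear constraints. The data depend affinely on parameters in $(1-\varepsilon)W_i$, where each $W_i$ is a finite-dimensional convex body with the origin in its interior. We assume that a quasi-relative interior point of $C$ is robust feasible for $\varepsilon=0$. For ellipsoidal uncertainty we construct a problem, strictly feasible for every $\varepsilon>0$, all of whose multiplier vectors have size at least a constant times $\varepsilon^{-m/2}$. We prove that multipliers of size $O(\varepsilon^{-m/2})$ always exist for small $\varepsilon$. In $\mathbb R^n$, for ellipsoids of dimension at least two, the exact worst-case exponent is $\min\{m,n\}/2$. For polytopes the multipliers can be kept bounded. For arbitrary bodies the exponent $m$ suffices, and in spaces of dimension at least $2m-1$ no smaller exponent is valid for all bodies. As an application, we obtain the exact worst-case rate for robust nonnegative interpolation in $L^2[0,1]$.

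**Key words.** Robust optimization, best approximation, Lagrange multipliers, strict feasibility, ellipsoidal uncertainty, shape-preserving interpolation

## 1 Introduction

Multiplier rules reduce the best approximation of a point $\bar x$ in a Hilbert space $X$, from a closed convex set $C$ subject to linear constraints, to a projection onto $C$ alone [7]. When the constraint data are uncertain, robust optimization [1] enforces the constraints for all data in given sets. The size of these sets is a modelling choice, and it is natural to ask what happens to the multiplier rule as they grow.

To this end, let
$$g_i(x,v)=\langle a_i(v),x\rangle-\beta_i(v),\qquad (a_i(v),\beta_i(v))=(a_i^{(0)},\beta_i^{(0)})+\sum_{l=1}^{k_i}v^{(l)}(a_i^{(l)},\beta_i^{(l)}),$$
for $i=1,\dots,m$. Let $W_i\subset\mathbb R^{k_i}$ be a *convex body*, by which we mean a compact convex set with $0$ in its interior. The robust feasible set at level $\rho>0$ is
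$$K_\rho=\{x\in C:\ g_i(x,v)\le0\ \ \forall v\in\rho W_i,\ i=1,\dots,m\},$$
and the robust best approximation is $x_\rho=P_{K_\rho}(\bar x)$. We call $\lambda\in\mathbb R^m_+$ a *multiplier vector* at level $\rho$ if, for some $v_i\in\rho W_i$,
$$x_\rho=P_C\Big(\bar x-\sum_{i=1}^m\lambda_i a_i(v_i)\Big),\qquad \lambda_i g_i(x_\rho,v_i)=0,\quad i=1,\dots,m.\tag{1.1}$$

Jeyakumar, Wang and Li [10] established this characterization and applied it to nonnegative interpolation in $L^2[0,1]$. For box uncertainty they need only a positive robust feasible function [10, Corollary 4.1]. For ellipsoidal uncertainty they require such a function to satisfy the uncertain constraints strictly [10, Theorem 4.1]. To measure the gap between these two results, we assume the weaker hypothesis at level one,
$$\text{there exists } x^*\in K_1\cap\operatorname{qri}C,\tag{F}$$
and study the multipliers at level $\rho=1-\varepsilon$.

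It is known that multipliers are bounded by a constant times the reciprocal of the Slater margin (cf. [15]). When every right-hand side has its own independent uncertainty, the margin is at least of order $\varepsilon$, and this gives $O(1/\varepsilon)$. However, the uncertain part of a constraint may vanish on $K_1$. The margin can then be as small as $\varepsilon^m$ (Remark 3.2), and it no longer indicates the size of the least multiplier vector.

The purpose of this work is to find the true rates. Under (F), and for small $\varepsilon$, they are as follows.

| Uncertainty sets | Some multiplier vector is | Sharpness |
|---|---|---|
| polytopes | $O(1)$ | |
| ellipsoids | $O(\varepsilon^{-m/2})$ | attained by discs in $X=\mathbb R^m$ |
| polar uniformly convex of power $q\ge2$ | $O(\varepsilon^{-m(1-1/q)})$ | attained by one such body in $X=\mathbb R^{2m-1}$ |
| arbitrary convex bodies | $O(\varepsilon^{-m})$ | no smaller exponent in $X=\mathbb R^{2m-1}$ |

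For mixed systems, the upper bound adds the exponents of the individual sets. The examples are strictly feasible at every level $\rho<1$. In particular, the multipliers in [10, Theorem 4.1] admit no bound $O(\varepsilon^{-N})$ with $N$ independent of $m$.

Earlier work addresses related questions. Chan and Mar [5] prove Lipschitz dependence of the optimal value on the uncertainty sets under a strong Slater condition, and Pang [14] studies small uncertainty sets. The largest feasible level is studied in [8], and primal attainment in an ellipsoidal model in [13]. Bolte, Hochart and Pauwels [3] restore constraint qualifications by perturbing right-hand sides. For a fixed system of second-order cone or semidefinite constraints, the Hölder exponent in an error bound can be exponentially small in the number of facial reduction steps [11, 16]. The exponents obtained here are linear in $m$, and to our knowledge neither the upper nor the lower bounds were known.

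Two ingredients are borrowed. Our examples are chains in the spirit of Sturm's example [16]. The use of a penalty function to obtain multipliers supported on violated constraints goes back to McShane [12] and is developed in [2].

The paper is organized as follows. Section 2 collects facts on convex bodies and projections. Section 3 proves the lower and upper bounds. Section 4 treats shape-preserving interpolation, and Section 5 lists the remaining questions.

## 2 Preliminaries

We first fix notation. For a nonempty closed convex set $S\subset X$, we have $x=P_S(\bar x)$ if and only if $x\in S$ and $\langle\bar x-x,y-x\rangle\le0$ for all $y\in S$. A point $x\in C$ lies in the quasi-relative interior $\operatorname{qri}C$ if the closure of $\bigcup_{t\ge0}t(C-x)$ is a linear subspace.

The support function of a convex body $W$ is $\sigma_W(z)=\max_{w\in W}\langle w,z\rangle$. It is Lipschitz and bounded below by a positive multiple of $\|z\|$. We put $\sigma_i=\sigma_{W_i}$ and write
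$$g_i(x,v)=f_i(x)+\langle v,B_i(x)\rangle,$$
where $f_i$ and $B_i$ are affine. The $i$th robust constraint then reads
$$G_i(x,\rho):=f_i(x)+\rho\,\sigma_i(B_i(x))\le0 .$$
The system is *strictly feasible* at level $\rho$ if some $x\in C$ has $G_i(x,\rho)<0$ for all $i$. A constraint without uncertainty is included by taking $B_i=0$ and $W_i=[-1,1]$. Throughout, $\rho=1-\varepsilon$ unless stated otherwise.

**Lemma 2.1.** (cf. [4]) *Let $0\in\operatorname{qri}C$, and let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace. Then $E=\bigcup_{t\ge0}t\,\Pi(C)$ is a subspace. Moreover, there are $\tau>0$ and a bounded set $Q\subset C$ such that $\Pi(Q)\supset\{h\in E:\|h\|\le\tau\}$.*

*Proof.* The convex cone $E$ is dense in the image under $\Pi$ of the subspace $\operatorname{cl}\bigcup_{t\ge0}tC$. This image is finite-dimensional, so $E$ equals it. Choose finitely many points of $C$ whose projections are positive multiples of $\pm b$, where $b$ runs through a basis of $E$. Let $Q$ be the convex hull of these points and $0$. ∎

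**Definition 2.1. (Admissible Exponents)** Let $q\ge2$. A convex body $W$ with support function $\sigma$ satisfies $(U_q)$ if there is $\gamma>0$ such that
$$1-\sigma\Big(\frac{z+z'}2\Big)\ge\gamma\|z-z'\|^q\qquad\text{whenever }\sigma(z)=\sigma(z')=1.$$
A number $\alpha$ is an *admissible exponent* for $W$ in each of the following cases:

- (a) $\alpha=0$ and $W$ is a polytope;
- (b) $\alpha=1-1/q$ and $W$ satisfies $(U_q)$;
- (c) $\alpha=1$.

Condition $(U_q)$ says that the polar of $W$ is uniformly convex of power $q$. Euclidean balls satisfy $(U_2)$ by the parallelogram law. They model all ellipsoidal uncertainty, because the maps $B_i$ are arbitrary. The unit ball of $\ell_r^k$ satisfies $(U_2)$ for $2\le r<\infty$ [9], and $(U_{r/(r-1)})$ for $1<r\le2$ [6].

**Lemma 2.2.** *Let $W$ satisfy $(U_q)$.*

(i) *If $\sigma(z)=\sigma(z')=1$, $w\in W$ and $\langle w,z'\rangle=1$, then $1-\langle w,z\rangle\ge2\gamma\|z-z'\|^q$.*

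(ii) *If $z,z'\neq0$ and $\sigma(z+z')=\sigma(z)+\sigma(z')$, then $z'$ is a positive multiple of $z$.*

*Proof.* For (i), note that $1-\langle w,z\rangle=2-\langle w,z+z'\rangle\ge2-\sigma(z+z')$. For (ii), a point $w\in W$ that attains $\sigma(z+z')$ also attains $\sigma(z)$ and $\sigma(z')$. Apply (i) to $z/\sigma(z)$ and $z'/\sigma(z')$. ∎

All our lower bounds for $\rho<1$ in the linear case come from the next inequality.

**Lemma 2.3.** *Let $\bar x=x^*+e$, and let $\lambda$ be a multiplier vector at level $\rho$. Then*
$$\sum_{i=1}^m\lambda_iG_i(y,\rho)\ge\langle e,y-x_\rho\rangle-\tfrac14\|y-x^*\|^2\qquad\text{for all }y\in C.$$

*Proof.* By (1.1),
$$\sum_i\lambda_iG_i(y,\rho)\ge\sum_i\lambda_ig_i(y,v_i)=\Big\langle\sum_i\lambda_ia_i(v_i),\,y-x_\rho\Big\rangle\ge\langle\bar x-x_\rho,y-x_\rho\rangle.$$
It remains to use $\langle x^*-x_\rho,y-x_\rho\rangle\ge-\frac14\|y-x^*\|^2$. ∎

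## 3 Growth of Multipliers under Uncertainty

In this Section we construct problems with large multipliers and then show that nothing worse can occur. The constructions need some room inside $C$.

- $(R_n)$: There are $x^*\in\operatorname{qri}C$ and orthonormal vectors $e_1,\dots,e_n$ such that $x^*+\sum_j t_je_j\in C$ for all sufficiently small $t\in\mathbb R^n$.

This holds for $C=X=\mathbb R^n$. It also holds for the nonnegative cone of $L^2[0,1]$, for every $n$.

**Theorem 3.1. (Lower Bound for Ellipsoidal Uncertainty).** *Let $W_1,\dots,W_m$ be convex bodies of dimension at least two that satisfy $(U_2)$, for instance Euclidean balls. Let $C$ satisfy $(R_m)$. Then there are constraint data, a point $\bar x$ and $c>0$ with the following properties.*

(i) *Condition (F) holds, and the system is strictly feasible at every level $\rho<1$.*

(ii) *For all small $\varepsilon>0$, every multiplier vector at level $1-\varepsilon$ satisfies $\lambda_m\ge c\,\varepsilon^{-m/2}$.*

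*Proof.* *Step 1: a plane section of each body.* Fix $j$ and write $\sigma=\sigma_j$. We claim that there are linearly independent $z,\tilde z$ with
$$\sigma(z)=1,\qquad\sigma(z+t\tilde z)\le1+t^2\quad(|t|\le1).\tag{3.1}$$
For a Euclidean ball, any orthonormal pair will do. In general, start with any independent pair. The convex function $t\mapsto\sigma(z+t\tilde z)$ has a second-order expansion at almost every point. After shifting $z$ and normalizing, we may therefore assume that $\sigma(z+t\tilde z)=1+\theta t+O(t^2)$. Replacing $\tilde z$ by $\tilde z-\theta z$ removes the linear term, by homogeneity. Multiplying $\tilde z$ by a small positive number then gives (3.1).

Choose $w\in W_j$ with $\langle w,z\rangle=1$. By (3.1), $\langle w,\tilde z\rangle=0$. Put $N_j(s,t)=\sigma(sz+t\tilde z)$. Lemma 2.2(i), applied to $(sz+t\tilde z)/N_j(s,t)$ and $z$, gives
$$N_j(s,t)-s\ge\kappa\,\frac{t^2}{N_j(s,t)}\qquad\big((s,t)\ne0\big),\tag{3.2}$$
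with $\kappa=2\gamma\operatorname{dist}(\tilde z,\mathbb Rz)^2>0$. Denote the chosen pair by $z_j,\tilde z_j$.

*Step 2: the data.* Let $\xi_j=\langle e_j,x-x^*\rangle$ for $1\le j\le m$, and set $\xi_0=1$ and $\xi_{m+1}=0$. Define $\bar x=x^*+e_1$ and
$$g_j(x,v)=\langle v,\ \xi_{j-1}z_j+\xi_j\tilde z_j\rangle-\xi_{j-1}-\xi_{j+1}.$$
The robust constraints are
$$\rho\,N_j(\xi_{j-1},\xi_j)\le\xi_{j-1}+\xi_{j+1},\qquad j=1,\dots,m.\tag{3.3}$$
Clearly $x^*\in K_1$. For small $t>0$, the point $y(t)=x^*+\sum_{j=1}^m t^je_j$ lies in $C$. By (3.1), for $\rho<1$,
$$G_j(y(t),\rho)<0\quad(j<m),\qquad G_m(y(t),\rho)\le t^{m-1}\big(\rho(1+t^2)-1\big)\le t^{m+1}.\tag{3.4}$$
Taking $t$ so small that $\rho(1+t^2)<1$ proves (i).

*Step 3: the feasible set is thin.* We show that there are constants $b_j$ such that, for small $\varepsilon$, every $x\in K_\rho$ satisfies
$$|\xi_j|\le b_j\sqrt\varepsilon\,|\xi_{j-1}|,\qquad j=1,\dots,m+1.$$
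This holds for $j=m+1$ with $b_{m+1}=0$. Suppose it holds for $j+1$. We may assume that $\xi_j\ne0$. With $N=N_j(\xi_{j-1},\xi_j)$, (3.2) and (3.3) give
$$\kappa\,\xi_j^2/N\le N-\xi_{j-1}\le\varepsilon N+b_{j+1}\sqrt\varepsilon\,|\xi_j|.$$
Thus $r=|\xi_j|/(N\sqrt\varepsilon)$ satisfies $\kappa r^2\le1+b_{j+1}r$, so $r\le b'$ for a constant $b'$. Now (3.3) gives $(1-\varepsilon)N\le|\xi_{j-1}|+b_{j+1}b'\varepsilon N$. Hence $N\le2|\xi_{j-1}|$ for small $\varepsilon$, and we may take $b_j=2b'$.

*Step 4: the multipliers.* By Step 3, $\langle e_1,x_\rho-x^*\rangle\le b_1\sqrt\varepsilon$. Apply Lemma 2.3 to $y(t)$ with $t=(b_1+1)\sqrt\varepsilon$. In view of (3.4),
$$\lambda_m t^{m+1}\ge t-b_1\sqrt\varepsilon-O(t^2)\ge\tfrac12\sqrt\varepsilon$$
for small $\varepsilon$. This proves (ii). ∎

We now turn to the upper bound. Its core is the following lemma. In any family of violated constraints, one of them can be decreased at a controlled rate without increasing the others.

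**Lemma 3.1. (Descent in One Constraint).** *Let $E$ be a finite-dimensional subspace of $X$, let $\alpha_i$ be admissible for $W_i$, and suppose that $G_i(0,1)\le0$ for all $i$. For each $R>0$ there are $c>0$ and $\varepsilon_0\in(0,\frac12]$ with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$, let $x\in E$ with $\|x\|\le R$, and let $T\subset\{1,\dots,m\}$ be nonempty. Suppose that $w_i\in W_i$ satisfy*
$$g_i(x,\rho w_i)=G_i(x,\rho)>0\qquad(i\in T).$$
*Then there are $y\in E$ and $j\in T$ such that the numbers $\delta_i=g_i(x,\rho w_i)-g_i(y,\rho w_i)$ satisfy*
$$\delta_i>0\quad(i\in T),\qquad\delta_j\ge c\,\varepsilon^{\alpha_j}\|x-y\|.$$

*Proof.* There are finitely many sets $T$, so we may fix one. Let
$$F=\{y\in E:G_i(y,1)\le0,\ i\in T\}.$$
This closed convex set contains $0$. For $y\in F$ and $i\in T$, put $s_i=\sigma_i(B_i(y))$. Then
$$\delta_i=G_i(x,\rho)+\big(-G_i(y,1)\big)+\varepsilon s_i+\rho\big(s_i-\langle w_i,B_i(y)\rangle\big).\tag{3.5}$$
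The first term is positive and the others are nonnegative, so $\delta_i>0$.

*Case 1: $G_j(y,1)<0$ for some $y\in F$ and $j\in T$.* Use this fixed $y$. Then $\delta_j\ge-G_j(y,1)$ and $\|x-y\|\le R+\|y\|$, and the assertion follows.

*Case 2: $G_i(\cdot,1)=0$ on $F$ for every $i\in T$.* Write $A_i=(f_i,B_i)$. If $0<\alpha_i<1$, then $\sigma_i\circ B_i=-f_i$ is affine on $F$. By Lemma 2.2(ii), there is a fixed $z_i$ with $\sigma_i(z_i)=1$ such that
$$A_i(y)=s_i\,(-1,z_i)\qquad(y\in F).\tag{3.6}$$
Let $L_i$ be the line spanned by $(-1,z_i)$.

We claim that $y=P_F(x)$ works. Put $\Delta=\|x-y\|$, so that $0<\Delta\le R$. If the claim is false, there is a sequence of data $(\varepsilon,x,(w_i))$ with
$$\varepsilon\to0,\qquad\delta_i=o(\varepsilon^{\alpha_i}\Delta)\quad\text{for all }i\in T.\tag{3.7}$$
We suppress the sequence index and pass to subsequences freely. We shall find points of $F$ within distance $o(\Delta)$ of $x$, which is a contradiction.

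*Step 1: the violation at level one is small.* Since $\sigma_i(B_i(x))=s_i+O(\Delta)$, (3.5) and (3.7) give
$$0<G_i(x,1)=G_i(x,\rho)+\varepsilon\sigma_i(B_i(x))\le\delta_i+O(\varepsilon\Delta)=o(\Delta).\tag{3.8}$$
We may assume that $x\to x_\infty$. By (3.8), $x_\infty\in F$. Therefore $\Delta\to0$ and $y\to x_\infty$.

*Step 2: two scales.* Split the indices $i\in T$ with $\alpha_i>0$ into a set $\mathcal S$, on which $s_i=O(\Delta)$, and a set $\mathcal L$, on which $s_i/\Delta\to\infty$. Since $f_i(y)=-s_i$, we have $A_i(y)=O(\Delta)$ for $i\in\mathcal S$. If $\alpha_i=1$, then $\varepsilon s_i\le\delta_i=o(\varepsilon\Delta)$, so $i\in\mathcal S$.

Let $i\in\mathcal L$. Then $\alpha_i=1-1/q$ and $W_i$ satisfies $(U_q)$. Write $B_i(x)=s_i'z_i'$ with $s_i'>0$ and $\sigma_i(z_i')=1$. We have $s_i'/s_i\to1$, and $\langle w_i,z_i'\rangle=1$ by the choice of $w_i$. By (3.5), (3.6), Lemma 2.2(i) and $\rho\ge\frac12$,
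$$\delta_i\ge s_i\big(\varepsilon+\gamma\|z_i-z_i'\|^q\big)\ge\gamma^{1/q}\varepsilon^{1-1/q}s_i\|z_i-z_i'\|.$$
Hence $s_i'\|z_i-z_i'\|=o(\Delta)$. Since $A_i(x)=(G_i(x,1)-s_i',\,s_i'z_i')$, this and (3.8) yield
$$\operatorname{dist}(A_i(x),L_i)=o(\Delta)\qquad(i\in\mathcal L).\tag{3.9}$$

If $\alpha_i=0$, then $G_i(\cdot,1)$ is the maximum of finitely many affine functions. Collect all these functions $\ell$, for all such $i\in T$. Each satisfies $\ell(y)\le0$ and, by (3.8), $\ell(x)\le o(\Delta)$. Split them into a set $\mathcal S'$, on which $\ell(y)=O(\Delta)$, and a set $\mathcal L'$, on which $\ell(y)/\Delta\to-\infty$.

*Step 3: a closer point of $F$.* Consider the fixed affine subspace
$$H=\{u\in E:\ A_i(u)=0\ (i\in\mathcal S),\quad \ell(u)=0\ (\ell\in\mathcal S'),\quad A_i(u)\in L_i\ (i\in\mathcal L)\}.$$
The point $y$ satisfies these linear equations with residual $O(\Delta)$. Thus $x_\infty\in H$, and $y'=P_H(y)$ satisfies $\|y'-y\|=O(\Delta)$. We may assume that $(x-y')/\Delta\to h$. Put $\hat y=y'+\Delta h$, so that $\|\hat y-x\|=o(\Delta)$.

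We check that $\hat y\in F$ eventually. A superscript $0$ denotes the linear part of an affine map.

- Let $i\in\mathcal S$ and put $\Gamma_i=f_i^0+\sigma_i\circ B_i^0$. Since $A_i(y')=0$, we have $G_i(u,1)=\Gamma_i(u-y')$ for all $u$. By (3.8) and homogeneity, $\Gamma_i(h)=0$. Hence $G_i(\hat y,1)=0$.
- Let $\ell\in\mathcal S'$. Since $\ell(y')=0$ and $\ell(x)\le o(\Delta)$, we have $\ell^0(h)\le0$. Hence $\ell(\hat y)\le0$.
- Let $\ell\in\mathcal L'$. Then $\ell(\hat y)=\ell(y)+O(\Delta)<0$ eventually.
- Let $i\in\mathcal L$. From (3.9) and $A_i(y')\in L_i$ we get $A_i^0(h)\in L_i$, so $A_i(\hat y)\in L_i$. This point is within $O(\Delta)$ of $s_i(-1,z_i)$, and $s_i/\Delta\to\infty$. It is therefore eventually a positive multiple of $(-1,z_i)$, and $G_i(\hat y,1)=0$.

Thus $\Delta=\operatorname{dist}(x,F)\le\|x-\hat y\|=o(\Delta)$, which is impossible. ∎

**Theorem 3.2. (Upper Bound).** *Assume (F), and let $\alpha_i$ be admissible for $W_i$. Let $n$ be the dimension of the span of all the vectors $a_i^{(l)}$. Let $\alpha$ be the sum of the $\min\{m,n\}$ largest of the numbers $\alpha_i$.*

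*For each $R>0$ there are $c,\varepsilon_0>0$ such that, whenever $\|\bar x-x^*\|\le R$ and $0<\varepsilon\le\varepsilon_0$, there is a multiplier vector at level $\rho=1-\varepsilon$ with*
$$\sum_{i=1}^m\lambda_i\le c\,\varepsilon^{-\alpha}\operatorname{dist}(\bar x,K_\rho).$$

*Proof.* Translate so that $x^*=0$. Let $\Pi$ be the orthogonal projection onto the span of the $a_i^{(l)}$, so that $g_i(x,v)=g_i(\Pi x,v)$. Take $E,\tau,Q$ from Lemma 2.1. Let $c_0,\varepsilon_0$ be the constants of Lemma 3.1 for this $E$ and the radius $2R$. Fix $\varepsilon\le\varepsilon_0$, and put $d=\operatorname{dist}(\bar x,K_\rho)\le R$.

*Step 1: penalization.* For $t>0$, let $x^t$ minimize
$$\tfrac12\|x-\bar x\|^2+\tfrac t2\sum_i\max\{G_i(x,\rho),0\}^2$$
over $C$. Comparison with $x_\rho$ shows that $\|x^t-\bar x\|\le d$ and that the constraint violations tend to zero as $t\to\infty$. Every weak cluster point of $x^t$ is therefore $x_\rho$. Since $\|x^t-\bar x\|\le\|x_\rho-\bar x\|$, the convergence $x^t\to x_\rho$ is strong.

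The optimality condition provides $w_i\in W_i$ and $\lambda_i\ge0$ such that $u=\sum_i\lambda_ia_i(\rho w_i)$ satisfies
$$\langle x^t-\bar x+u,\,y-x^t\rangle\ge0\qquad(y\in C),\tag{3.10}$$
and
$$g_i(x^t,\rho w_i)=G_i(x^t,\rho)>0\quad\text{whenever }\lambda_i>0.\tag{3.11}$$
By Carathéodory's theorem for cones, we can change $\lambda$, keeping $u$ and not enlarging the support, so that the support $T_0$ has at most $n$ elements.

*Step 2: a bound on the combined gradient.* By (3.11) and $0\in K_1$,
$$\langle u,x^t\rangle=\sum_i\lambda_i\big(g_i(x^t,\rho w_i)-g_i(0,\rho w_i)\big)\ge0.$$
Given a unit vector $h\in E$, choose $y\in Q$ with $\Pi y=-\tau h$. Then (3.10) gives $\tau\langle u,h\rangle\le d\,\|y-x^t\|$. Put $x=\Pi x^t\in E$, and note that $\|x\|\le\|x^t\|\le2R$. We obtain
$$\sum_{i\in T_0}\lambda_i\big(g_i(x,\rho w_i)-g_i(y,\rho w_i)\big)=\langle u,x-y\rangle\le c_1d\,\|x-y\|\qquad(y\in E),\tag{3.12}$$
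where $c_1$ depends only on $R$, $\tau$ and $Q$.

*Step 3: removing the constraints one at a time.* Let $M\ge1$ bound $\|a_i(v)\|$ for all $i$ and all $v\in W_i$. For $T\subset T_0$ put
$$S(T)=c_1d+M\sum_{i\in T_0\setminus T}\lambda_i .$$
If $T\ne\emptyset$, insert the point $y$ from Lemma 3.1 into (3.12). The terms with $i\in T$ are positive, and the remaining terms are at least $-M\lambda_i\|x-y\|$. Hence $c_0\varepsilon^{\alpha_j}\lambda_j\le S(T)$ for some $j\in T$, and so
$$S(T\setminus\{j\})\le(1+M/c_0)\,\varepsilon^{-\alpha_j}S(T).$$
Starting from $T_0$ and removing each index once, we get
$$\sum_i\lambda_i\le S(\emptyset)\le(1+M/c_0)^m\,c_1d\,\varepsilon^{-\alpha}.$$

*Step 4: the limit.* This bound does not depend on $t$. Let $t\to\infty$ along a sequence on which $\lambda$ and the $w_i$ converge, and let $v_i$ be the limit of $\rho w_i$. Then (3.10) gives the projection formula in (1.1). If the limit $\lambda_i$ is positive, (3.11) gives $g_i(x_\rho,v_i)\ge0$. Equality holds because $x_\rho\in K_\rho$. ∎

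**Corollary 3.1. (The Exact Exponent for Ellipsoids).** *Let $C=X=\mathbb R^n$, and fix convex bodies $W_1,\dots,W_m$ of dimension at least two that satisfy $(U_2)$. Consider the numbers $\alpha$ such that, for all data with $K_1\ne\emptyset$ and all $\bar x$, multiplier vectors of size $O(\varepsilon^{-\alpha})$ exist as $\varepsilon\downarrow0$. The least such number is $\min\{m,n\}/2$.*

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, take $\min\{m,n\}$ constraints from Theorem 3.1 and let the remaining ones be $g_i\equiv-1$. ∎

**Remark 3.1. (The Bounded Cases)** In Theorem 3.2 we may put $\alpha_i=0$ for every $i$ such that $G_i(y,1)<0$ for some $y\in K_1$. Indeed, if $T$ contains such an index, then Case 1 of Lemma 3.1 applies.

If the resulting exponent is zero, we may let $\rho\uparrow1$. The sets $K_\rho$ decrease to $K_1$, so $x_\rho\to x_1$, and (1.1) follows at level one. This recovers the existence of multipliers in both [10, Theorem 4.1] and [10, Corollary 4.1].

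**Remark 3.2. (A Comparison with the Slater Estimate)** Consider the interval uncertainty system
$$\rho|\xi_{j-1}|\le\xi_{j-1}-\xi_j,\qquad j=1,\dots,m,\qquad\xi_0=1,\ \xi_m=0,$$
in the variables $\xi_1,\dots,\xi_{m-1}$. The origin is feasible at level one, and $\xi_j=(\varepsilon/2)^j$ is strictly feasible at level $1-\varepsilon$.

If all constraints hold with slack $\mu>0$, then $\xi_j\le\varepsilon\xi_{j-1}-\mu$ for all $j$, whence $\mu\le\varepsilon^m$. Nevertheless, Theorem 3.2 provides bounded multipliers. The theorem therefore cannot be obtained by estimating the Slater margin.

We next show that every exponent in case (b) of Definition 2.1 is needed.

**Theorem 3.3. (Lower Bound for Other Uncertainty Sets).** *Let $q\ge2$ and $p=q/(q-1)$. There is a convex body $W\subset\mathbb R^3$ satisfying $(U_q)$ with the following property. If $C$ satisfies $(R_{2m-1})$, there are data with $W_1=\dots=W_m=W$, a point $\bar x$ and $c>0$ such that:*

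(i) *Condition (F) holds, and the system is strictly feasible at every level $\rho<1$.*

(ii) *For all small $\varepsilon>0$, every multiplier vector at level $1-\varepsilon$ satisfies $\lambda_m\ge c\,\varepsilon^{-m/p}$.*

*Consequently, for such $C$, no exponent smaller than $m$ is valid for all convex bodies.*

*Proof.* Let $W$ be the body whose support function is the norm
$$N(z_1,z_2,z_3)=\big(\|(z_1,z_2)\|_p^q+|z_3|^q\big)^{1/q}.$$
Clarkson's inequality [6] for $1<p\le2$, followed by convexity of $s\mapsto s^{q/p}$, gives
$$\Big\|\frac{u+u'}2\Big\|_p^q+\Big\|\frac{u-u'}2\Big\|_p^q\le\Big(\frac{\|u\|_p^p+\|u'\|_p^p}2\Big)^{q/p}\le\frac{\|u\|_p^q+\|u'\|_p^q}2 .$$
Apply this to the first two coordinates and to the third, and add. For $N(z)=N(z')=1$ we get $N(\frac{z+z'}2)^q\le1-N(\frac{z-z'}2)^q$, which implies $(U_q)$.

Let $\zeta_1,\dots,\zeta_m,\eta_2,\dots,\eta_m$ be the coordinates of $x-x^*$ along $e_1,\dots,e_{2m-1}$. Set $\eta_1=1$ and $\eta_{m+1}=\zeta_{m+1}=0$. Define $\bar x=x^*+e_1$ and
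$$g_j(x,v)=\langle v,(\eta_j,\eta_{j+1},\zeta_j)\rangle-\eta_j-\zeta_{j+1}.$$
The robust constraints are $\rho N(\eta_j,\eta_{j+1},\zeta_j)\le\eta_j+\zeta_{j+1}$, and $x^*\in K_1$.

For small $t>0$, let $y(t)\in C$ be the point of $x^*+\operatorname{span}\{e_j\}$ with $\eta_j=t^{(j-1)/p}$ and $\zeta_j=t^{1/q}\eta_j$ for $1\le j\le m$. For $j<m$ we have $\zeta_{j+1}=t\eta_j$ and
$$N(\eta_j,\eta_{j+1},\zeta_j)=\eta_j\big((1+t)^{q-1}+t\big)^{1/q}\le\eta_j(1+t).$$
Hence, for $\rho<1$,
$$G_j(y(t),\rho)<0\quad(j<m),\qquad G_m(y(t),\rho)=t^{(m-1)/p}\big(\rho(1+t)^{1/q}-1\big)\le t^{1+(m-1)/p}.$$
Taking $t$ small proves (i).

We claim that there are constants $b_j$ with $|\zeta_j|\le b_j\varepsilon^{1/q}|\eta_j|$ on $K_\rho$, for small $\varepsilon$. Take $b_{m+1}=0$, and suppose the claim holds for $j+1$ with $b=b_{j+1}$. Put $s=\|(\eta_j,\eta_{j+1})\|_p$. The $j$th constraint and Hölder's inequality give
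$$\rho\,(s^q+|\zeta_j|^q)^{1/q}\le|\eta_j|+b\varepsilon^{1/q}|\eta_{j+1}|\le(1+b^q\varepsilon)^{1/q}s.$$
Comparing the outer terms yields $|\zeta_j|^q\le O(\varepsilon)s^q$. The first inequality also yields $\rho s\le|\eta_j|+b\varepsilon^{1/q}s$, so $s\le2|\eta_j|$ for small $\varepsilon$. This proves the claim.

In particular, $\langle e_1,x_\rho-x^*\rangle\le b_1\varepsilon^{1/q}$. Apply Lemma 2.3 to $y(t)$ with $t=(b_1+1)^q\varepsilon$. Since $\|y(t)-x^*\|=O(t^{1/q})$,
$$\lambda_m\,t^{1+(m-1)/p}\ge\varepsilon^{1/q}-O(\varepsilon^{2/q}).$$
As $1+(m-1)/p-1/q=m/p$, assertion (ii) follows. The last assertion follows by letting $p\downarrow1$. ∎

The next two examples show that Theorem 3.2 extends neither to nonlinear convex constraints nor to levels above one.

**Example 3.1. (No Rate for Convex Constraints)** Let $M_1,M_2,\dots$ be arbitrary positive numbers. Choose $0<\theta_k<\min\{2^{-k},1/(2M_k)\}$ and $t_k\in(0,\frac12)$ with $t_k<\theta_lt_l$ for all $l<k$. On $C=X=\mathbb R$ define
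$$\psi_k(x)=2^{-k}x+\theta_k(x-t_k),\qquad\psi=\sup\{0,\psi_1,\psi_2,\dots\},$$
and consider the single convex constraint $\psi(x)-x+vx\le0$ for $|v|\le\rho$.

We have $\psi_l(t_k)<0$ for $l<k$, and $\sup_{l>k}\psi_l(t_k)<2^{-k}t_k$. All slopes are bounded, so $\psi=\psi_k$ near $t_k$. The origin is feasible at level one. At any level $\rho<1$, the point $t_k$ is strictly feasible for large $k$.

At $\rho=1-2^{-k}$, the worst-case constraint function equals $\theta_k(x-t_k)$ near $t_k$. The best approximation to $\bar x=1$ is therefore $t_k$, and its unique multiplier is $(1-t_k)/\theta_k\ge M_k$.

**Example 3.2. (Enlarging the Uncertainty Sets)** On $\mathbb R^m$, consider $v_j\xi_j\le\xi_j+\xi_{j+1}$ for $|v_j|\le1+\varepsilon$ and $j=1,\dots,m$, with $\xi_{m+1}=0$. Backward induction shows that the robust feasible set is $\{0\}$.

For $\bar x=e_1$, (1.1) reads $\lambda_1(v_1-1)=1$ and $\lambda_j(v_j-1)=\lambda_{j-1}$ for $j\ge2$. Hence $\lambda_m\ge\varepsilon^{-m}$, although the uncertainty sets are intervals.

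## 4 Shape-Preserving Interpolation near the Loss of Strict Feasibility

In this Section we apply the preceding results to the interpolation problem of [10, Section 4]. Given $\bar x\in L^2[0,1]$ and a convex body $W\subset\mathbb R^k$, consider
$$(RSP_\rho)\qquad\min_{x\in L^2[0,1]}\|x-\bar x\|\quad\text{s.t.}\quad\begin{cases}\langle a_i(\rho w),x\rangle\le\beta_i(\rho w)\quad\forall w\in W,& i=1,\dots,m,\\ \langle h_j,x\rangle=d_j,& j=1,\dots,r,\\ x\ge0\ \text{a.e.}\end{cases}$$
Here $C=L^2_+[0,1]$ and $P_C(z)=[z]_+=\max\{z,0\}$. The set $\operatorname{qri}C$ consists of the functions that are positive almost everywhere [4].

For this problem, (1.1) takes the form
$$x_\rho=\Big[\bar x-\sum_{i=1}^m\Big(s_i^{(0)}a_i^{(0)}+\rho\sum_{l=1}^ks_i^{(l)}a_i^{(l)}\Big)-\sum_{j=1}^r\mu_jh_j\Big]_+ .\tag{4.1}$$
In this formula $\mu\in\mathbb R^r$ and $s_i=\lambda_i(1,w_i)$, where $\lambda_i\ge0$, $w_i\in W$ and $\lambda_ig_i(x_\rho,\rho w_i)=0$. If $W$ is the Euclidean unit ball, then $s_i$ lies in the second-order cone, as in [10, Theorem 4.1].

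**Theorem 4.1. (Ellipsoidal Data Uncertainty)** *Let $W$ be the Euclidean unit ball of $\mathbb R^k$.*

(i) *Suppose that $(RSP_1)$ has a feasible function that is positive almost everywhere. Then, for each $\bar x$ and all small $\varepsilon>0$, (4.1) holds at level $1-\varepsilon$ with*
$$\sum_i\|s_i\|+\|\mu\|=O(\varepsilon^{-m/2}).$$
*The exponent does not depend on $k$ or $r$.*

(ii) *For every $m\ge1$ and $k\ge2$, there is a problem with $r=1$ and trigonometric polynomial data that satisfies the hypothesis of (i). At each level $\rho<1$ it has a positive feasible function satisfying the uncertain constraints strictly. For some $c>0$ and all small $\varepsilon$, every representation (4.1) at level $1-\varepsilon$ has $s_m^{(0)}\ge c\,\varepsilon^{-m/2}$.*

*Proof.* (i) Write each interpolation condition as two inequalities without uncertainty. These have admissible exponent $0$, while each of the $m$ uncertain constraints has admissible exponent $\frac12$. Apply Theorem 3.2.

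(ii) Let $x^*\equiv1$, $e_j(\theta)=\sqrt2\cos(j\pi\theta)$ and $\bar x=1+e_1$, and impose $\int_0^1x=1$. Put $\xi_j=\langle e_j,x\rangle$ for $1\le j\le m$, with $\xi_0=1$ and $\xi_{m+1}=0$. Take the uncertain constraints
$$v^{(1)}\xi_{j-1}+v^{(2)}\xi_j\le\xi_{j-1}+\xi_{j+1}\qquad(\|v\|\le\rho),\quad j=1,\dots,m.$$
This is the system of Theorem 3.1. For small $t$, the test functions $y(t)=1+\sum_jt^je_j$ are positive and have integral one. The interpolation condition thus contributes nothing to the inequality of Lemma 2.3, and the proof of Theorem 3.1 applies unchanged. ∎

**Corollary 4.1. (Box Data Uncertainty)** *Let $W=[-1,1]^k$, and suppose that $(RSP_1)$ has a feasible function that is positive almost everywhere. Then, for each $\bar x$, the coefficients $(s,\mu)$ in (4.1) can be chosen to remain bounded as $\rho\uparrow1$.*

*Proof.* Apply Theorem 3.2 with all exponents equal to $0$. ∎

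## 5 Conclusion and Further Research

For linear constraints with affine uncertainty, and under (F), we have shown that the worst-case growth of the multipliers depends on the number of uncertain constraints and on the shape of the uncertainty sets. Polytopes add nothing to the exponent, each ellipsoid adds at most one half, and each general convex body adds at most one. The total $m/2$ is attained for ellipsoids, already in nonnegative interpolation, and the total $m$ cannot be lowered for general bodies.

Two questions remain open. First, Theorem 3.3 proves sharpness for the class $(U_q)$ and not for each of its members. For $\ell_r$-balls with $1<r<2$, we do not know whether the upper bound $m/r$ is attained. Second, the constants in Theorem 3.2 come from a compactness argument. Explicit constants would be useful for methods that solve the multiplier equations directly, such as the semismooth Newton methods suggested in [10].
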